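\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\cH}{\mathcal H}
\newcommand{\DH}{\mathbb D(\mathcal H)}
\newcommand{\hH}{\mathbf H}
\newcommand{\hGA}{\mathbf\Gamma}
\newcommand{\reach}{\mathfrak{reach}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\kb}[2]{|#1\rangle\langle #2|}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\title{Approximate Reachability under Unitary Control and Switchable Bounded
Normal Noise:\\ A Short Proof in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a quantum system on a separable infinite dimensional Hilbert space with a
possibly unbounded drift, bounded control Hamiltonians and one switchable noise
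operator $V$. Assume that its Hamiltonian part is strongly approximately operator
controllable. For compact normal $V\neq0$, vom Ende, Dirr, Keyl and
Schulte-Herbr\"uggen proved that the closure of the reachable set consists of the
states majorized by the initial state. We give a short proof of their theorem. Among
the approximately reachable eigenvalue sequences that majorize the target there is a
minimal one, and a $2\times2$ computation shows that it is the target. No
Schur--Horn theorem, $C$-numerical range or accumulation of errors is involved. One
further paragraph extends the theorem to every bounded normal $V$ that is not a
multiple of the identity.
\end{abstract}

\section{Introduction and Overview}

\subsection{Quantum Control with Switchable Noise}

Coherent control rotates the eigenvectors of a quantum state, while unital noise
makes its eigenvalues more evenly distributed. We are concerned with what the two
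achieve together.

Throughout, $\cH$ is a separable, infinite dimensional, complex Hilbert space. The
set $\DH$ of its density operators carries the trace norm $\|\cdot\|_1$. The control
system $\Sigma_V$ is the master equation
\begin{equation}\label{eq:master}
\dot\rho(t)=-i[H_{u(t)},\rho(t)]-\gamma(t)\,\hGA_V(\rho(t))
\end{equation}
with piecewise constant controls $u(t)\in\mathbb R^m$ and $\gamma(t)\in\{0,1\}$, where
\[
H_u:=H_0+\sum_{j=1}^m u_jH_j\,,\qquad
\hGA_V(X):=\tfrac12(V^\dagger VX+XV^\dagger V)-VXV^\dagger .
\]
Here $H_0,\dots,H_m$ are selfadjoint and $H_1,\dots,H_m,V$ are bounded. Setting
$\gamma=0$ gives the Hamiltonian part $\Sigma_0$. Since $H_0$ may be unbounded,
Eq.~\eqref{eq:master} is understood in the semigroup sense. Write $-i\hH$ for the
generator of $X\mapsto e^{-itH}Xe^{itH}$. As in \cite{EDKS19}, the reachable set
$\reach_{\Sigma_V}(\rho_0)$ consists of the images of $\rho_0$ under all finite
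products of the maps
\begin{equation}\label{eq:maps}
e^{-t(i\hH_u+\gamma\hGA_V)}\,,\qquad t\ge0,\quad u\in\mathbb R^m,\quad\gamma\in\{0,1\}.
\end{equation}

In finite dimensions, Bergholm, Wilhelm and Schulte-Herbr\"uggen \cite{BWS16} showed
that a unitarily controllable qubit register with switchable bit-flip noise
approximately reaches every state majorized by the initial one. They mix two
eigenvalues at a time and cancel the drift by Trotter's formula. Assuming fast
unitary control, Styliaris, Alhambra and Zanardi \cite{SAZ19} determined all unital
generators with this property. A systematic finite dimensional treatment of the
control system induced on the eigenvalues is given in \cite{MEDS25}.

The infinite dimensional result is due to vom Ende, Dirr, Keyl and
Schulte-Herbr\"uggen \cite{EDKS19}; see also \cite[Thm.~5.2.2]{Ende20}. The proof in
\cite{EDKS19} puts the target eigenvalues on the diagonal by the Gohberg--Markus
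version of the Schur--Horn theorem \cite{GM66}. It then erases the off-diagonal
entries of a large block by alternating noise with permutations, and adds up the
errors of all these steps. States of infinite rank with a kernel need a second round
of approximation. The converse inclusion uses a theorem of Li and Busch \cite{LB13}
and a closedness result derived from $C$-numerical ranges. Our aim is a proof that
needs none of these steps.

\subsection{Main Result}

Let $\Delta\subset\ell^1(\mathbb N)$ be the closed set of non-increasing,
non-negative sequences with sum~$1$, and put $S_k(z):=z_1+\dots+z_k$, $S_0(z):=0$.
For $\rho\in\DH$, the sequence $\lambda(\rho)\in\Delta$ lists the non-zero eigenvalues
of $\rho$ with multiplicity, followed by zeros if $\rho$ has finite rank.

\begin{defi}
For $x,y\in\Delta$ write $x\prec y$ (``$y$ \emph{majorizes} $x$'') if
$S_k(x)\le S_k(y)$ for all $k$. For states, $\rho\prec\omega$ means
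$\lambda(\rho)\prec\lambda(\omega)$.
\end{defi}

\begin{defi}
$\Sigma_0$ is \emph{strongly approximately operator controllable} if the finite
products of the operators $e^{-itH_u}$, $t\ge0$, $u\in\mathbb R^m$, are dense in the
unitary group of $\cH$ in the strong operator topology.
\end{defi}

\begin{thm}[{\cite[Thm.~1]{EDKS19}}]\label{thm:main}
Suppose that in the system $\Sigma_V$
\begin{itemize}
\item[(1)] $H_0$ is selfadjoint, possibly unbounded, and $H_1,\dots,H_m$ are
selfadjoint and bounded,
\item[(2)] $\Sigma_0$ is strongly approximately operator controllable,
\item[(3)] $V$ is compact, normal and non-zero.
\end{itemize}
Then, with the closure taken in trace norm, every $\rho_0\in\DH$ satisfies
\[
\overline{\reach_{\Sigma_V}(\rho_0)}=\{\rho\in\DH\mid\rho\prec\rho_0\}\,.
\]
\end{thm}

Instead of constructing a path to the target, we pick a minimal element among the
approximately reachable eigenvalue sequences that still majorize the target. If it
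differed from the target, a short burst of noise would move a little weight from one
eigenvalue to the next and contradict minimality. So only one small move has to be
analysed. The argument also answers, for bounded operators, the question of
non-compact noise raised in \cite[Sec.~4]{EDKS19}.

\begin{thm}\label{thm:bounded}
Theorem~\ref{thm:main} remains true if (3) is replaced by the assumption that $V$ is
bounded, normal and not a multiple of the identity.
\end{thm}

Section~\ref{sec:maj} proves two facts about majorization, and
Section~\ref{sec:proof} completes the proof of Theorem~\ref{thm:main}. Besides the
spectral theorem we use only the existence of the dynamics, Trotter's product formula
and Ky Fan's maximum principle. These are stated in Appendix~A. Appendix~B proves
Theorem~\ref{thm:bounded} and is not needed for Theorem~\ref{thm:main}.

\section{From Majorization to Transfers between Neighbours}\label{sec:maj}

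\subsection{Majorization under Unital Noise}

The first fact is well known, cf.~\cite{LB13,EDKS19}. It follows from the usual
device of cutting a state at its $k$-th eigenvalue.

\begin{lemma}\label{lem:upper}
Let $V$ be bounded and normal and let $\rho_0\in\DH$. Then the set
$M:=\{\rho\in\DH\mid\rho\prec\rho_0\}$ is closed, and it is invariant under
$T:=e^{-t\hGA_V}$ for every $t\ge0$.
\end{lemma}

\begin{proof}
By Ky Fan's principle, $S_k(\lambda(\rho))$ is the maximum of $\tr(P\rho)$ over the
orthogonal projections $P$ of rank $k$. Hence
\begin{equation}\label{eq:lip}
|S_k(\lambda(\rho))-S_k(\lambda(\omega))|\le\|\rho-\omega\|_1\,,
\end{equation}
and $M$ is closed. Next let $c:=\lambda_k(\rho)$ and let $A$ be the positive part of
$\rho-c\mathbf 1$. Then $\rho\le c\mathbf 1+A$ and $\tr A=S_k(\lambda(\rho))-kc$. The
map $T$ is positive, unital and trace-preserving (Appendix~A). So for every $P$ as
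above,
\[
\tr\big(P\,T(\rho)\big)\le kc+\tr\big(P\,T(A)\big)\le kc+\tr A=S_k(\lambda(\rho))\,.
\]
Maximizing over $P$, for each $k$, gives $T(\rho)\prec\rho$.
\end{proof}

\subsection{A Minimality Argument}

\begin{defi}
A \emph{transfer} replaces two neighbouring entries $z_k>z_{k+1}$ of a sequence
$z\in\Delta$ by $z_k-\delta$ and $z_{k+1}+\delta$, where
$0<\delta<\frac12(z_k-z_{k+1})$.
\end{defi}

The result lies in $\Delta$ again. A transfer lowers $S_k$ by $\delta$ and changes no
other partial sum.

That majorization is generated by mixing pairs of entries goes back to Muirhead and
to Hardy, Littlewood and P\'olya \cite{HLP52}. For infinite sequences, Markus
\cite{Markus64} and Kaftal and Weiss \cite{KW07} construct infinite products of such
operations. We only need a version for closed sets, which has a direct proof.

\begin{proposition}\label{prop:min}
Let $\Lambda\subseteq\Delta$ be closed in $\ell^1$ and invariant under transfers. If
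$x\in\Delta$ and $x\prec y$ for some $y\in\Lambda$, then $x\in\Lambda$.
\end{proposition}

\begin{proof}
The set $K:=\{z\in\Lambda\mid x\prec z\}$ contains $y$. It is closed and bounded, and
its elements have uniformly small tails, since $\sum_{j>n}z_j\le\sum_{j>n}x_j$. Thus
$K$ is compact in $\ell^1$. Let $z\in K$ minimize the continuous function
$\sum_{k\ge1}2^{-k}S_k$ on $K$.

The gaps $g_k:=S_k(z)-S_k(x)$ are non-negative, with $g_0=0$ and $g_k\to0$. If
$z\ne x$, they therefore have a positive maximum. Let $k\ge1$ be the first index at
which it is attained. From $g_{k-1}<g_k$ and $g_{k+1}\le g_k$ we get
\[
z_k>x_k\ge x_{k+1}\ge z_{k+1}\,.
\]
So there is a transfer from $z_k$ to $z_{k+1}$ with $0<\delta<g_k$. Its result lies in
$\Lambda$ and still majorizes $x$, and the minimized function has dropped by
$2^{-k}\delta$. This is a contradiction. Hence $x=z\in\Lambda$.
\end{proof}

\section{Proof of the Main Result}\label{sec:proof}

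Assume (1) and (2), fix $\rho_0\in\DH$, and put
$R:=\overline{\reach_{\Sigma_V}(\rho_0)}\subseteq\DH$. The maps \eqref{eq:maps} are
continuous, so they leave $R$ invariant. The first lemma says that membership in $R$
depends only on the non-zero eigenvalues. In particular, kernels will play no role.

\begin{lemma}\label{lem:spec}
If $\rho\in R$, $\omega\in\DH$ and $\lambda(\omega)=\lambda(\rho)$, then $\omega\in R$.
\end{lemma}

\begin{proof}
With $z:=\lambda(\rho)$, write $\rho=\sum_jz_j\kb{\phi_j}{\phi_j}$ and
$\omega=\sum_jz_j\kb{\psi_j}{\psi_j}$ for orthonormal sequences $(\phi_j)$ and
$(\psi_j)$, which need not be complete. For each $n$, some unitary sends $\phi_j$ to
$\psi_j$ for all $j\le n$. By (2) there is thus a finite product $U_n$ of operators
$e^{-itH_u}$, $t\ge0$, with $\|U_n\phi_j-\psi_j\|\le1/n$ for $j\le n$. Then
$U_n\rho U_n^\dagger\in R$, and
\[
\|U_n\rho U_n^\dagger-\omega\|_1\le2\sum_jz_j\|U_n\phi_j-\psi_j\|
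\le\frac2n+4\sum_{j>n}z_j\longrightarrow0\,.\qedhere
\]
\end{proof}

The second lemma is the Trotter argument of \cite{BWS16,EDKS19}. Stated for closed
sets, it needs no error estimate and serves both inclusions of the theorem.

\begin{lemma}\label{lem:drift}
Let $H$ be selfadjoint and $V$ bounded. Let $C\subseteq\DH$ be closed and invariant
under all unitary conjugations. Then $C$ is invariant under $(e^{-t\hGA_V})_{t\ge0}$
if and only if it is invariant under $(e^{-t(i\hH+\hGA_V)})_{t\ge0}$.
\end{lemma}

\begin{proof}
Trotter's formula gives, in trace norm,
\begin{align*}
e^{-t(i\hH+\hGA_V)}(\rho)&=\lim_{n\to\infty}\big(e^{-it\hH/n}\,e^{-t\hGA_V/n}\big)^n(\rho)\,,\\
e^{-t\hGA_V}(\rho)&=\lim_{n\to\infty}\big(e^{it\hH/n}\,e^{-t(i\hH+\hGA_V)/n}\big)^n(\rho)\,.
\end{align*}
In the second line, the sum of the generators is the restriction of the bounded map
$-\hGA_V$ to a dense domain, so its closure is $-\hGA_V$. The maps $e^{\pm it\hH/n}$
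are unitary conjugations and $C$ is closed, so each line gives one implication.
\end{proof}

The third lemma realizes a transfer by noise. The rotated $2\times2$ block is the one
used in finite dimensions in \cite[Sec.~IV\,A]{SAZ19}; see also \cite{BWS16}.

\begin{lemma}\label{lem:two}
Let $V$ be bounded, with an orthonormal eigenbasis and with two eigenvalues
$\alpha\ne\beta$. Let $z'$ arise from $z\in\Delta$ by a transfer. Then there are a
state $\sigma$ and a time $t>0$ such that
\[
\lambda(\sigma)=z\qquad\text{and}\qquad\lambda\big(e^{-t\hGA_V}(\sigma)\big)=z'.
\]
The time $t$ depends only on $z$, $z'$ and $|\alpha-\beta|$.
\end{lemma}

\begin{proof}
Suppose the transfer moves $\delta$ from $z_k$ to $z_{k+1}$. Number the eigenbasis,
$Vf_j=v_jf_j$, so that $v_k=\alpha$ and $v_{k+1}=\beta$. In this basis $\hGA_V$
multiplies the $(j,l)$ matrix entry by
$\frac12|v_j|^2+\frac12|v_l|^2-v_j\overline{v_l}$. This factor vanishes on the
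diagonal, and its value $\mu$ at $(k,k+1)$ has real part $\frac12|\alpha-\beta|^2$.
Put $a:=\frac12(z_k+z_{k+1})$, $b:=\frac12(z_k-z_{k+1})$ and
\[
\sigma:=\operatorname{diag}(z_1,\dots,z_{k-1})\oplus
\begin{pmatrix}a&b\\ b&a\end{pmatrix}\oplus\operatorname{diag}(z_{k+2},z_{k+3},\dots)\,.
\]
Then $\lambda(\sigma)=z$. The map $e^{-t\hGA_V}$ changes only the two entries $b$,
which become $be^{-t\mu}$ and $be^{-t\overline\mu}$. The block then has the
eigenvalues $a\pm be^{-t|\alpha-\beta|^2/2}$. Since $0<\delta<b$, we can choose $t>0$
with $be^{-t|\alpha-\beta|^2/2}=b-\delta$, which gives $z_k-\delta$ and
$z_{k+1}+\delta$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
``$\subseteq$'': The set $M=\{\rho\in\DH\mid\rho\prec\rho_0\}$ contains $\rho_0$ and is
invariant under unitary conjugations. By Lemmas~\ref{lem:upper} and~\ref{lem:drift} it
is closed and invariant under all maps \eqref{eq:maps}. Hence $R\subseteq M$.

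\smallskip\noindent
``$\supseteq$'': Put $\Lambda:=\lambda(R)$. By Lemma~\ref{lem:spec}, a state $\rho$
lies in $R$ exactly when $\lambda(\rho)\in\Lambda$. This has two consequences. First,
$\Lambda$ is closed, being the preimage of $R$ under the isometry
$\operatorname{diag}:\Delta\to\DH$ defined by any orthonormal basis. Second, $R$ is
invariant under unitary conjugations. By Lemma~\ref{lem:drift} with $H=H_0$, it is
then invariant under $e^{-t\hGA_V}$ for all $t\ge0$.

The compact normal operator $V$ has an orthonormal eigenbasis. It has two distinct
eigenvalues, because $V\ne0$ and no non-zero multiple of the identity is compact.
Lemma~\ref{lem:two} now shows that $\Lambda$ is invariant under transfers: if
$z\in\Lambda$, then $\sigma\in R$, so $e^{-t\hGA_V}(\sigma)\in R$ and $z'\in\Lambda$.

Finally let $\rho\prec\rho_0$. Since $\lambda(\rho_0)\in\Lambda$,
Proposition~\ref{prop:min} gives $\lambda(\rho)\in\Lambda$, that is, $\rho\in R$.
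\end{proof}

\section{Conclusions and Outlook}

Once one works with the closed reachable set, the theorem of \cite{EDKS19} comes down
to a single transfer between neighbouring eigenvalues. Infinite dimensions cause
little extra work because the sequences majorizing a fixed target form a compact set.
One argument covers bounded and unbounded drifts and states of any rank and kernel.

Being an existence proof, the argument gives no bound on the time or on the number of
switches needed for a given accuracy. Such bounds would require a quantitative form
of assumption~(2). Unbounded noise operators are not treated here either, since
Lemmas~\ref{lem:upper} and~\ref{lem:drift} use that $\hGA_V$ is bounded.

\section*{Appendix A: Standard Facts}

\paragraph{Existence of the dynamics.}
Let $H$ be selfadjoint and $V$ bounded. On the Banach space of selfadjoint trace-class
operators, $X\mapsto e^{-itH}Xe^{itH}$ is a strongly continuous group of isometries.
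If $-i\hH$ is its generator, then $-i\hH-\hGA_V$, on the same domain, generates a
strongly continuous semigroup of positive trace-preserving contractions
\cite[Ch.~5, Lemma~5.1 and Thm.~5.2]{Davies76}. This includes the case $H=0$.

For bounded $W$, the map $X\mapsto W^\dagger XW-\frac12(W^\dagger WX+XW^\dagger W)$
generates a semigroup of positive unital maps on the space of all bounded operators
\cite{Lind76}. If $V$ is normal and $W=V^\dagger$, this map is $-\hGA_V$. In that case
the exponential series $e^{-t\hGA_V}$, $t\ge0$, is therefore positive and unital on
the bounded operators, and it restricts to the trace-preserving semigroup above.

\paragraph{Trotter's product formula \cite[Thm.~X.51]{RS75}.}
Let $A$ and $B$ generate strongly continuous contraction semigroups on a Banach space.
Suppose that the closure $G$ of $A+B$, defined on $D(A)\cap D(B)$, generates one as
well. Then $(e^{tA/n}e^{tB/n})^nX\to e^{tG}X$ as $n\to\infty$, for every $X$ and every
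$t\ge0$.

\paragraph{Ky Fan's maximum principle \cite{Fan49}.}
For $\rho\in\DH$ and $k\in\mathbb N$, the sum $\lambda_1(\rho)+\dots+\lambda_k(\rho)$
is the maximum of $\tr(P\rho)$ over all orthogonal projections $P$ of rank $k$.

\section*{Appendix B: The Main Theorem for Non-Compact Noise}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Compactness of $V$ was used only to show that $\Lambda$ is invariant under transfers.
So let $z'$ arise from $z\in\Lambda$ by a transfer. We show that $z'\in\Lambda$.

Since $V$ is normal and not scalar, its spectrum contains two points $\alpha\ne\beta$.
On the spectrum, choose Borel functions $h_n$ with finitely many values such that
$|h_n(\zeta)-\zeta|\le1/n$ everywhere, $h_n=\alpha$ near $\alpha$, and $h_n=\beta$
near $\beta$. By the spectral theorem, $V_n:=h_n(V)$ has an orthonormal eigenbasis,
has $\alpha$ and $\beta$ among its eigenvalues, and satisfies $\|V_n-V\|\le1/n$.
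Lemma~\ref{lem:two} gives states $\sigma_n$ and one time $t$, independent of $n$, with
$\lambda(\sigma_n)=z$ and $\lambda(e^{-t\hGA_{V_n}}(\sigma_n))=z'$. As before
$\sigma_n\in R$, and hence $w^{(n)}:=\lambda(e^{-t\hGA_V}(\sigma_n))\in\Lambda$.

As maps on the trace class, $\hGA_{V_n}\to\hGA_V$ in norm, and so
$e^{-t\hGA_{V_n}}\to e^{-t\hGA_V}$ in norm. By \eqref{eq:lip}, $w^{(n)}\to z'$
entrywise. All these sequences have sum $1$, so dominated convergence gives
\[
\|w^{(n)}-z'\|_{\ell^1}=2\sum_j\max\{z'_j-w^{(n)}_j,0\}\longrightarrow0\,.
\]
Since $\Lambda$ is closed, $z'\in\Lambda$.
\end{proof}

\end{document}
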